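# Bounded Regret for Adversarial Online Control with Finite Preview

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear-quadratic control of a known system under adversarial disturbances, where the learner sees the next $k$ disturbances before it acts. Existing guarantees of bounded regret use a preview of order $\log T$. We show that a fixed preview is enough, and that the shortest sufficient preview is exactly the controllability index $\nu$ of the system. When $k\ge\nu$, one efficient algorithm has regret independent of $T$ against every stabilizing linear controller. When $k<\nu$, on every system, all algorithms have regret $\Omega(\log T)$ against finite-memory controllers and polynomial regret against long-memory ones. Our main tool uses the preview to shrink any causal controller's excess cost over the offline optimum, on every disturbance sequence, by an explicit and optimal factor.

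## 1 Introduction

Many controllers see a short way into the future. A wind turbine measures gusts before they reach the rotor, and an active suspension scans the road ahead. Online control, meanwhile, evaluates a learner against a controller tuned in hindsight. This paper asks how much foresight it takes to make up for that hindsight.

We consider a known system

$$x_{t+1}=Ax_t+Bu_t+w_t,$$

with states $x_t\in\mathbb R^{d_x}$, inputs $u_t\in\mathbb R^{d_u}$, adversarial disturbances $\|w_t\|\le1$, and loss $\ell(x,u)=\|x\|_{R_x}^2+\|u\|_{R_u}^2$. A policy has *preview $k$* if $u_t$ is a function of $w_{1:t+k-1}$, and it is *causal* if $k=0$. The learner has preview $k$. Its regret is its cost over $T$ rounds minus that of the best policy in a causal benchmark class.

**Does a fixed preview change the rate?** Foster and Simchowitz (2020) obtain polylogarithmic regret without preview. They reduce control to forecasting the bias term of the optimal offline controller, which is a geometrically weighted sum of all future disturbances. In ordinary online learning, one step of lookahead reveals the loss and eliminates regret. Here a finite preview generally does not reveal the target. It leaves an error that is exponentially small in $k$ but recurs in every round. One might therefore expect a fixed preview to improve only the constant in the regret bound. In fact the rate changes abruptly at a finite preview length.

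### 1.1 Contributions

The *controllability index* $\nu$ is the least $k$ at which $[B,AB,\dots,A^{k-1}B]$ attains its maximal rank. It is at most $d_x$ and does not depend on the costs.

**Theorem 1 (informal).** *With preview $k\ge\nu$, one algorithm has regret $O(1)$ against every stabilizing linear controller. It needs no knowledge of that controller's order, gain, or stability margin.*

**Theorem 3 (informal).** *With preview $k<\nu$, every algorithm has unbounded regret.*

The table gives the minimax regret for three benchmark classes, defined in Section 1.4. The factor $\rho_k$ is explicit, is independent of $T$, and decays geometrically in $k$.

| Benchmark | $k<\nu$ | $k\ge\nu$ |
|---|---|---|
| State feedback $\mathcal K_0$ | $\Theta(\log T)$ | $O(\rho_k)$ |
| Disturbance-action policies $\mathcal M_0$ | $\Omega(\log T)$ | $O(\rho_k)$, tight if $\nu\ge2$ |
| Long-memory policies $\mathcal S_\alpha$, $\alpha>1/2$ | $\Omega(T^{1/(2\alpha+1)})$ | $O(\rho_k)$ |

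The lower bound for $\mathcal K_0$ is proved for every single-input system and almost every multi-input system. The matching $O(\log T)$ bound is due to Xu (2026). The other entries hold for every system. In the last row, one additional step of preview takes the regret from nearly $\sqrt T$ to a constant.

For scalar systems we show more: a finite preview gives regret at most zero, even for unbounded disturbances (Appendix A.2).

### 1.2 Our approach: Contracting the advantages

Let $\mathcal E(\pi)$ be the cost of a policy $\pi$ in excess of the offline optimum. It equals the sum of the advantages studied by Foster and Simchowitz (2020). We show that preview contracts this sum.

**Theorem 2 (informal).** *Every causal policy $\pi$ can be lifted to a policy $\pi'$ with preview $k$ such that $\mathcal E(\pi')\le\rho_k\,\mathcal E(\pi)$ on every disturbance sequence. The factor is optimal, and $\rho_k<1$ if and only if $k\ge\nu$.*

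The lift simulates $\pi$ for $k$ rounds into the future and treats its future actions as measurements of the disturbances beyond the preview. Since $\pi$ is a black box, it can itself be a learning algorithm. It therefore suffices to build a causal learner whose excess cost is within a factor $1/\rho_k$ of the benchmark's, up to an additive constant. Gradient descent with a constant step size achieves this.

### 1.3 Related work

**Regret without preview.** Agarwal et al. (2019) obtain $\tilde O(\sqrt T)$ regret under adversarial disturbances. Foster and Simchowitz (2020) obtain $O(\log^3T)$ for known quadratic costs, and Simchowitz (2020) obtains polylogarithmic regret for strongly convex costs. Xu (2026) gives $O(d_xd_u\log T)$ against state feedback.

**Control with predictions.** The closest work is that of Yu et al. (2020), whose preview model we use. They show that model predictive control (MPC) has excess cost $O(\lambda^{2k}T+1)$ for some $\lambda<1$. They also show that a preview of order $\log T$ can be necessary to match the offline optimum. Zhang et al. (2021) and Lin et al. (2021) treat time-varying problems. These bounds are linear in $T$ for fixed $k$, and Section 3.3 shows that MPC can have linear regret against our benchmarks too.

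Mhaisen and Iosifidis (2024) and Jiang et al. (2026) use forecasts over a logarithmic window to compete with disturbance-action policies. Goel and Hassibi (2021) and Liu and Seiler (2026) study preview controllers whose excess cost is bounded by a multiple of the disturbance energy. Theorem 2 instead bounds it by a fraction of another controller's excess cost on the same sequence. To our knowledge, both this contraction and the threshold at $\nu$ are new.

**Techniques.** Giving the learner a resource that the benchmark lacks goes back to Sleator and Tarjan (1985). Our lift uses the indefinite quadratic forms of $H_\infty$ estimation (Hassibi et al., 1999), and its constant is the norm of a compressed shift, as in Sarason (1967). Multiplicative loss bounds for gradient descent are due to Cesa-Bianchi et al. (1996). Schapire and Warmuth (1996) proved such bounds for scalar discounted sums. Our lower bounds use the van Trees argument (Gill and Levit, 1995).

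### 1.4 Preliminaries

We assume that $R_x,R_u\succ0$, that $(A,B)$ is stabilizable with $B\ne0$, and that $x_1=0$. We set $w_t=0$ for $t\notin\{1,\dots,T\}$.

**Linear control theory.** Let $P\succ0$ be the stabilizing solution of the Riccati equation

$$P=R_x+A^\top PA-A^\top PB\,\Sigma^{-1}B^\top PA,\qquad \Sigma=R_u+B^\top PB.$$

Let $K_\infty=\Sigma^{-1}B^\top PA$. The closed loop $F=A-BK_\infty$ is stable. The cost of a policy is

$$J_T(\pi)=\sum_{t=1}^T\ell(x_t,u_t)+\|x_{T+1}\|_P^2 .$$

Dropping the terminal term changes the minimax regret by $O(1)$ (Appendix A.3). The *excess cost* is $\mathcal E(\pi)=J_T(\pi)-J_T^\star$, where $J_T^\star$ is the least cost of any input sequence on the same disturbances.

**Definition 1 (Preview factor).** Let $W_k=\sum_{j<k}F^jB\Sigma^{-1}B^\top(F^\top)^j$ and $W=W_\infty$. Define

$$\rho_k=\min\{\rho\ge0:\ W-W_k\preceq\rho W\}.$$

**Benchmarks.** A sequence of matrices $M=(M^{[i]})_{i\ge1}$ defines the disturbance-action policy $\pi^M$, which plays

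$$u_t=-K_\infty x_t-\Sigma^{-1/2}\sum_{i\ge1}M^{[i]}w_{t-i}.$$

For $\alpha>1/2$, put $\|M\|_\alpha^2=\sum_i i^{2\alpha}\|M^{[i]}\|_F^2$. The feedback law $u=-Kx$, written $\pi^K$, corresponds to $M^{[i]}=\Sigma^{1/2}(K-K_\infty)(A-BK)^{i-1}$. More generally, every stabilizing finite-dimensional linear controller started at rest has geometrically decaying $M$. We consider three classes.

- $\mathcal K_0$ is a set of gains with $\|K\|\le\kappa_0$ and $\|(A-BK)^i\|\le\kappa_0\gamma_0^i$ for all $i$, where $\gamma_0<1$. We assume it contains a neighborhood of $K_\infty$.
- $\mathcal M_0$ is the set of $M$ of length $m$ with $\|M^{[i]}\|\le R\gamma^{i-1}$. Here $d_x\le m\le\infty$, $R>0$ and $0<\gamma<1$.
- $\mathcal S_\alpha$ is the set of $M$ with $\|M\|_\alpha\le1$.

The minimax regret is

$$\mathfrak R_T(k,\Pi)=\inf_{\pi'\text{ with preview }k}\ \sup_{w}\Big[J_T(\pi')-\inf_{\pi\in\Pi}J_T(\pi)\Big].$$

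Since $J_T$ is convex in the inputs, we may restrict to deterministic policies.

**Additional notation.** Matrix norms are operator norms unless marked otherwise. We write $z$ for the delay, so $(za)_t=a_{t-1}$. For a filter $\psi(z)=\sum_j\psi_jz^j$, we put $\|\psi\|_1=\sum_j\|\psi_j\|$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the system and the benchmark class.

### 1.5 Organization

Section 2 presents the algorithm and its regret bound. Section 3 proves the lifting theorem, and Section 4 gives the lower bounds. Appendix A contains extensions, and Appendix B proves two lemmas used in Section 4.

## 2 LiftedGD: Bounded regret at the controllability index

Our algorithm, LiftedGD, applies the lift (Algorithm 2) to a causal gradient learner (Algorithm 1). In the following bound, $\Gamma$ and $\Lambda$ are system constants defined in Section 2.1, and $\zeta_\alpha=\sum_{i\ge1}i^{-2\alpha}$.

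**Theorem 1.** *Let $k\ge\nu$ and $\alpha>1/2$. For all $T$, all disturbances, and all $M$, LiftedGD satisfies*

$$J_T(\pi^{\rm alg})-J_T(\pi^M)\le\rho_k\left(\frac{12\,\Gamma^2\zeta_\alpha\|M\|_\alpha^2}{1-\rho_k}+\Lambda^2\right)-\frac{1-\rho_k}{1+\rho_k}\,\mathcal E(\pi^M).$$

*In particular, $\mathfrak R_T(k,\Pi)\le O(\rho_k)$ for $\Pi\in\{\mathcal K_0,\mathcal M_0,\mathcal S_\alpha\}$, uniformly in $T$ and $k\ge\nu$.*

By the last term, the learner beats the benchmark by $\Omega(T)$ whenever the benchmark is $\Omega(T)$ from the offline optimum.

### 2.1 Advantages in normal form

Equation (1) below is the stationary version of the advantage identity of Foster and Simchowitz (2020). We write it in coordinates in which the Gramian $W$ is the identity.

Define the *forecast* of a policy as $v_t=-\Sigma^{1/2}(u_t+K_\infty x_t)$. Choosing inputs is equivalent to choosing forecasts, with the same preview. Let $n=\operatorname{rank}W$.

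**Lemma 2.1.** *There are a stable $G\in\mathbb R^{n\times n}$, a matrix $C\in\mathbb R^{d_u\times n}$, and a surjective $L\in\mathbb R^{n\times d_x}$ such that every policy satisfies*

$$\mathcal E(\pi)=\sum_{t=1}^T\|v_t-y_t\|^2,\qquad y_t=Cs_t,\qquad s_t=\sum_{j\ge0}G^jLw_{t+j}.\tag{1}$$

*Moreover, $C^\top C+G^\top G=I$, so that*

$$O_k:=\sum_{j<k}(CG^j)^\top CG^j=I-(G^k)^\top G^k,\qquad O_\infty=I.\tag{2}$$

*Finally, $\rho_k=\|G^k\|^2$. This quantity is nonincreasing in $k$, equals $1$ for $k<\nu$, and is less than $1$ for $k\ge\nu$.*

**Proof.** Let $\lambda_t=\sum_{j\ge0}(F^\top)^jPw_{t+j}$ and $V_t(x)=\|x\|_P^2+2\langle Fx,\lambda_t\rangle$. The Riccati equation gives

$$\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+K_\infty x\|_\Sigma^2.$$

Using $Ax+Bu=Fx+B(u+K_\infty x)$ and $\lambda_t=Pw_t+F^\top\lambda_{t+1}$, we obtain

$$\ell(x,u)+V_{t+1}(Ax+Bu+w_t)=V_t(x)+\|u+K_\infty x+\Sigma^{-1}B^\top\lambda_t\|_\Sigma^2+\beta_t,$$

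where $\beta_t$ depends only on $w$. Sum over $t$, noting that $V_1(0)=0$ and $V_{T+1}=\|\cdot\|_P^2$. An offline controller can make every square vanish. Hence $\mathcal E(\pi)=\sum_t\|v_t-\Sigma^{-1/2}B^\top\lambda_t\|^2$.

Write $W=U^\top U$ with $U\in\mathbb R^{n\times d_x}$. The kernel of $U$ is $F^\top$-invariant and lies in $\ker B^\top$. So there are $G$ and $C$ with $UF^\top=GU$ and $\Sigma^{-1/2}B^\top=CU$, and $G$ is stable. Taking $L=UP$ gives $s_t=U\lambda_t$ and proves (1).

The Lyapunov equation $W=B\Sigma^{-1}B^\top+FWF^\top$ becomes $C^\top C+G^\top G=I$, and (2) follows by telescoping. Since $W_k=U^\top O_kU$, we have $\rho_k=\|G^k\|^2$, with $\|G\|\le1$. Thus $\rho_k<1$ exactly when $W_k$ has rank $n$. The range of $W_k$ is that of $[B,\dots,F^{k-1}B]$, which equals that of $[B,\dots,A^{k-1}B]$. So $W_k$ has rank $n$ exactly when $k\ge\nu$. ∎

We set $\Gamma=\sum_{j\ge0}\|CG^j\|\ge1$ and $\Lambda=\sum_{j\ge0}\|G^jL\|$.

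The vector $s_t=Lw_t+Gs_{t+1}$ summarizes the disturbances from time $t$ onward. Once $w_{1:t-1}$ is known, every target up to time $t$ is a known affine function of $s_t$. Specifically, for $\tau\le t$ define

$$y_{\tau|t}(s)=\sum_{i=\tau}^{t-1}CG^{i-\tau}Lw_i+CG^{t-\tau}s.$$

Then $y_{\tau|t}(s_t)=y_\tau$, and

$$y_{\tau|t}(s)=y_{\tau|t-1}(Lw_{t-1}+Gs)\qquad(\tau<t).\tag{3}$$

### 2.2 Lifting a causal policy

The following structural result is proved in Section 3.

**Theorem 2.** *For every causal policy $\pi$ and every $k\ge0$, Algorithm 2 defines a policy $\pi'$ with preview $k$ such that*

$$\mathcal E(\pi')\le\rho_k\,\mathcal E(\pi)$$

*for all disturbances, of any magnitude. Conversely, if $0\le\rho<\rho_k$, no policy with preview $k$ guarantees $\mathcal E(\pi')\le\rho\,\mathcal E(\pi^{K_\infty})+o(T)$ for all disturbances with $\|w_t\|\le1$.*

### 2.3 Gradient descent with estimated advantages

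Let $\phi_t$ be features in a Hilbert space, determined by $w_{1:t-1}$, with $\|\phi_t\|\le1$. For a linear map $\Theta$ into $\mathbb R^{d_u}$, let $\pi^\Theta$ be the policy that forecasts $\Theta\phi_t$.

We cannot run gradient descent on (1) directly, because the targets are not observed. Truncating them at a fixed lookahead would introduce an error in every round. We instead estimate $s_t$ with an observer driven by the learner's own forecasts. The observer's error is then controlled by the learner's excess cost.

**Algorithm 1 (Causal learner).** Set $\Theta_1=0$ and $\hat s_0=0$. For $t=1,\dots,T$:

1. Forecast $v_t=\Theta_t\phi_t$.
2. Set $\hat s_t=G^\top(\hat s_{t-1}-Lw_{t-1})+C^\top v_t$.
3. Set $\Theta_{t+1}=-\eta\sum_{\tau=1}^t\big(v_\tau-y_{\tau|t}(\hat s_t)\big)\phi_\tau^\top$.

**Lemma 2.2.** *Let $0<\varepsilon<1$ and $\eta=\varepsilon/(3\Gamma^2)$. For every $\Theta$, the excess cost $\mathcal E$ of Algorithm 1 satisfies*

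$$(1-\varepsilon)\,\mathcal E\le\mathcal E(\pi^\Theta)+\frac{3\Gamma^2\|\Theta\|_F^2}{\varepsilon}+\frac{\varepsilon\Lambda^2}{3}.$$

**Proof.** Let $e_t=v_t-y_t$ and $\tilde s_t=\hat s_t-s_t$. Since $C^\top C+G^\top G=I$, we have $s_t=G^\top(s_{t-1}-Lw_{t-1})+C^\top y_t$. Therefore

$$\tilde s_t=G^\top\tilde s_{t-1}+C^\top e_t,\qquad\tilde s_0=-s_0.$$

For $j\ge0$, set $e_{-j}=-CG^js_0$. By (2), these terms have total energy $\|s_0\|^2\le\Lambda^2$, and $\tilde s_t=\sum_{j\ge0}(CG^j)^\top e_{t-j}$ for all $t\ge0$. Young's convolution inequality gives

$$\sum_{t=0}^T\|\tilde s_t\|^2\le\Gamma^2(\mathcal E+\Lambda^2).\tag{4}$$

Let $\Theta_t^\circ=-\eta\sum_{\tau=1}^{t-1}e_\tau\phi_\tau^\top$ be the iterate computed from the true errors. Expanding $\|\Theta^\circ_{t+1}-\Theta\|_F^2$ and telescoping yields

$$2\sum_{t=1}^T\langle e_t,(\Theta_t^\circ-\Theta)\phi_t\rangle\le\|\Theta\|_F^2/\eta+\eta\mathcal E.$$

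Since $y_{\tau|t}(\hat s_t)-y_\tau=CG^{t-\tau}\tilde s_t$, we have $\|\Theta_{t+1}-\Theta_{t+1}^\circ\|_F\le\eta\Gamma\|\tilde s_t\|$. By Cauchy–Schwarz and (4),

$$2\sum_{t=1}^T\langle e_t,(\Theta_t-\Theta_t^\circ)\phi_t\rangle\le2\eta\Gamma^2\sqrt{\mathcal E(\mathcal E+\Lambda^2)}\le\eta\Gamma^2(2\mathcal E+\Lambda^2).$$

Convexity of the squared norm and $\Gamma\ge1$ now give

$$\mathcal E-\mathcal E(\pi^\Theta)\le2\sum_{t=1}^T\langle e_t,(\Theta_t-\Theta)\phi_t\rangle\le\|\Theta\|_F^2/\eta+3\eta\Gamma^2\mathcal E+\eta\Gamma^2\Lambda^2.$$

Substituting the value of $\eta$ proves the claim. ∎

### 2.4 Putting everything together

**Proof of Theorem 1.** Take $\phi_t=\zeta_\alpha^{-1/2}(i^{-\alpha}w_{t-i})_{i\ge1}$. If $\|M\|_\alpha<\infty$, then $\pi^M=\pi^\Theta$ for some $\Theta$ with $\|\Theta\|_F^2=\zeta_\alpha\|M\|_\alpha^2$. LiftedGD is the lift of Algorithm 1 with these features and $\varepsilon=(1-\rho_k)/2$. By Theorem 2 and Lemma 2.2,

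$$\mathcal E(\pi^{\rm alg})\le\frac{2\rho_k}{1+\rho_k}\left(\mathcal E(\pi^M)+\frac{6\Gamma^2\zeta_\alpha\|M\|_\alpha^2}{1-\rho_k}+\frac{\Lambda^2}{6}\right).$$

Subtracting $\mathcal E(\pi^M)$ gives the first claim. The second follows because $\rho_k\le\rho_\nu<1$ and $\|M\|_\alpha$ is bounded on each class. ∎

**Running time.** By (3), the sum in step 3 can be updated recursively as an affine function of $s$. Including the lift, a round costs $\operatorname{poly}(d_x,d_u,k)$ times the number of lags retained. For $\mathcal K_0$ and $\mathcal M_0$, retaining $O(\log T)$ lags changes the comparator's cost by $O(1)$.

**General policy classes.** The features may be nonlinear. The same proof therefore gives bounded regret against any ball in a reproducing kernel Hilbert space of forecasts with bounded kernel. It also applies to features with preview $j$, in which case the lifted policy uses preview $j+k$. Thus it is enough to see $\nu$ steps further than the benchmark does.

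## 3 Proving Theorem 2: Future actions as measurements

### 3.1 The lift

Let $v_\tau$ be the forecasts of the causal policy $\pi$, with $v_\tau=0$ for $\tau>T$. At round $t$ the learner knows $w_{1:t+k-1}$, so it can compute $v_1,\dots,v_{t+k}$. The only unknown in the corresponding targets is $s_{t+k}$. We choose forecasts $v'_t$ that maintain the desired inequality for every value of this unknown.

**Algorithm 2 (Lift).** For $t=1,\dots,T$:

1. Simulate $\pi$ through round $t+k$ and form
$$\Psi_t(s)=\rho_k\sum_{\tau=1}^{t+k}\|v_\tau-y_{\tau|t+k}(s)\|^2-\sum_{\tau=1}^{t-1}\|v'_\tau-y_{\tau|t+k}(s)\|^2.$$
2. Choose $\bar s_t\in\arg\min_s\Psi_t(s)$ and set $v_t'=y_{t|t+k}(\bar s_t)$.
3. Play $u_t=-K_\infty x_t-\Sigma^{-1/2}v'_t$.

Define the potentials

$$\Phi_t(s)=\Psi_t(s)-\|v_t'-y_{t|t+k}(s)\|^2,\qquad\Phi_0(s)=\rho_k\sum_{\tau=1}^k\|v_\tau-y_{\tau|k}(s)\|^2.$$

**Lemma 3.1.** *The minimizer in step 2 exists, and $\Phi_t(s)\ge0$ for all $t$ and $s$.*

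**Proof.** Clearly $\Phi_0\ge0$. If $\Phi_{t-1}\ge0$, then (3) gives

$$\Psi_t(s)=\Phi_{t-1}(Lw_{t+k-1}+Gs)+\rho_k\|v_{t+k}-Cs\|^2\ge0.\tag{5}$$

A nonnegative quadratic function attains its minimum, so $\bar s_t$ exists. The square subtracted from $\Psi_t$ vanishes at $\bar s_t$, and so does its gradient. Hence $\Phi_t(\bar s_t)\ge0$ and $\nabla\Phi_t(\bar s_t)=0$.

It remains to show that $\Phi_t$ is convex. By (2), the matrix of its quadratic part is

$$\rho_kO_{t+k}-(O_{t+k}-O_k)\ \succeq\ O_k-(1-\rho_k)I\ =\ \rho_kI-(G^k)^\top G^k\ \succeq\ 0.$$

So $\bar s_t$ is a global minimizer of $\Phi_t$, and $\Phi_t\ge0$. ∎

Since $v_\tau=y_\tau=0$ for $\tau>T$, we have

$$\rho_k\mathcal E(\pi)-\mathcal E(\pi')=\Phi_T(s_{T+k})\ge0.$$

This proves the first part of Theorem 2. By (5), the lift only needs to maintain one quadratic function of $n$ variables.

### 3.2 Optimality of the factor

Choose a unit vector $b$ such that $g=Lb\ne0$ satisfies $\|G^kg\|^2=\rho_k\|g\|^2$. Let $w_t=a_tb$ for independent uniform signs $a_t$. Then $y_t=\sum_{j=0}^{T-t}a_{t+j}CG^jg$.

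The policy $\pi^{K_\infty}$ forecasts zero, so (2) gives $\mathbb E\,\mathcal E(\pi^{K_\infty})\le T\|g\|^2$. A forecast with preview $k$ is independent of $a_{t+j}$ for $j\ge k$. Hence every policy $\pi'$ with preview $k$ satisfies

$$\mathbb E\,\mathcal E(\pi')\ge\sum_{t=1}^T\big(\|G^kg\|^2-\|G^{T-t+1}g\|^2\big)\ge\rho_kT\|g\|^2-O(1).$$

This proves the converse. ∎

### 3.3 Comparison with model predictive control

MPC with terminal cost $P$ forecasts $y_{t|t+k}(0)$ (Yu et al., 2020), so its error is $-CG^ks_{t+k}$. Suppose that $\nu\ge2$, and choose $g\ne0$ with $Cg=0$. A constant disturbance with $Lw_t=\sigma(I-G)g$, for small $\sigma>0$, gives $s_t=\sigma(g-G^{T+1-t}g)$.

On this sequence $\pi^{K_\infty}$ has bounded excess cost. MPC has excess cost linear in $T$ whenever $CG^kg\ne0$. If $F$ is invertible, (2) shows that this happens for infinitely many $k$.

## 4 Shorter previews

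We now show that the condition $k\ge\nu$ is necessary.

**Theorem 3.** *Let $k<\nu$. As $T\to\infty$:*

1. *$\mathfrak R_T(k,\mathcal M_0)=\Omega(\log T)$ for every system.*
2. *$\mathfrak R_T(k,\mathcal K_0)=\Omega(\log T)$ for every system with $d_u=1$, and for Lebesgue-almost every $(A,B,R_x,R_u)$ in all dimensions.*
3. *$\mathfrak R_T(k,\mathcal S_\alpha)=\Omega(T^{1/(2\alpha+1)})$ for every system and every $\alpha>1/2$.*

A lower bound must prevent the learner from using its preview to gain $\Omega(T)$ over the benchmark. We construct autoregressive disturbances whose previewed innovations have no effect on the optimal forecast, whatever the value of the unknown parameter.

### 4.1 Disturbances that defeat the preview

It suffices to take $k=\nu-1$. Call a unit vector $b$ *hidden* if $Lb\ne0$ and $CG^jLb=0$ for $0\le j<k$. Hidden vectors exist because $O_k$ is singular and $L$ is surjective. Fix one, and define

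$$\chi(z)=\det(zI-G),\qquad p(z)=C\operatorname{adj}(zI-G)Lb,\qquad H(z)=\sum_{j\ge k}CG^jLb\,z^{-j}.$$

Since $b$ is hidden, $H(z)=zC(zI-G)^{-1}Lb$, and so

$$H(z)\chi(z)=zp(z).\tag{6}$$

The polynomial $p$ has degree less than $n$, and it is nonzero by (2).

Let $f_1,\dots,f_N$ be scalar power series in $z$ with summable coefficients. Draw $\theta_1,\dots,\theta_N$ independently from the density proportional to $(1-x^2/\delta^2)^2$ on $[-\delta,\delta]$. This density has Fisher information $10/\delta^2$. Put

$$\psi(z)=\chi(z)\sum_{i=1}^N\theta_if_i(z).$$

Our parameter choices will ensure that $\|\psi\|_1\le1/3$.

Set $a_t=0$ for $t\le0$. For all $t\ge1$, draw a sign $a_t$ with conditional mean

$$\mu_t=\mathbb E[a_t\mid\theta,a_{<t}]=(1-\psi_0)^{-1}\sum_{j\ge1}\psi_ja_{t-j}\in[-\tfrac12,\tfrac12].$$

The sequence $\xi=(1-\psi(z))a$ satisfies $\xi_t=(1-\psi_0)(a_t-\mu_t)$. It is therefore a martingale difference sequence given $\theta$.

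The adversary plays $w_t=a_tb$ for $t\le T$. Define the causal forecasts

$$v_t^\theta=\sum_{i=1}^N\theta_i\varphi_{t,i},\qquad\varphi_{t,i}=\big(zp(z)f_i(z)a\big)_t.$$

For a policy $\pi$ with forecasts $v_t$, let $D(\pi)=\sum_{t\le T}\mathbb E\|v_t-v_t^\theta\|^2$.

**Lemma 4.1.** *If $\pi$ and $\pi'$ have preview $k$, and possibly depend on $\theta$, then*

$$\mathbb E[J_T(\pi)-J_T(\pi')]\ge\tfrac12D(\pi)-\tfrac32D(\pi')-O(1).$$

**Proof.** Let $\bar y=H(z)a$. It differs from $y$ only through the signs after time $T$, so $\sum_{t=1}^T\|\bar y_t-y_t\|^2=O(1)$. Substituting $a=\xi+\psi(z)a$ and using (6) gives

$$\bar y_t=v_t^\theta+\sum_{j\ge k}CG^jLb\,\xi_{t+j}.$$

The difference $d_t=v_t-v_t^\theta$ is a function of $(\theta,a_{1:t+k-1})$, so $\mathbb E\langle d_t,\bar y_t-v_t^\theta\rangle=0$. Therefore

$$\mathbb E\big[\|v_t-y_t\|^2-\|v_t^\theta-y_t\|^2\big]=\mathbb E\|d_t\|^2+2\,\mathbb E\langle d_t,\bar y_t-y_t\rangle.$$

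The last term has absolute value at most $\frac12\mathbb E\|d_t\|^2+2\,\mathbb E\|\bar y_t-y_t\|^2$. Sum over $t$ for each policy and subtract. ∎

### 4.2 The cost of learning the parameter

Let $S_{t,i}$ be the derivative in $\theta_i$ of the log joint density of $(\theta,a_{1:t+k})$. Writing $S_i^0$ for the score of the prior, we have

$$S_{t,i}=S_i^0+\sum_{\tau=1}^{t+k}\frac{a_\tau\,\partial_{\theta_i}\mu_\tau}{1+a_\tau\mu_\tau}.\tag{7}$$

The summands are martingale differences given $\theta$. In each application below they are $O(1)$, so $\mathbb ES_{t,i}^2=O(t+\delta^{-2})$.

**Lemma 4.2.** *Every policy with preview $k$ that does not depend on $\theta$ satisfies*

$$\mathbb E\|v_t-v_t^\theta\|^2\cdot\mathbb E\Big\|\sum_iS_{t,i}\varphi_{t,i}\Big\|^2\ge\Big(\sum_i\mathbb E\|\varphi_{t,i}\|^2\Big)^2.$$

**Proof.** Fix $a_{1:t+k}$, which determines $v_t$ and every $\varphi_{t,i}$. The prior vanishes at $\pm\delta$, so integration by parts in $\theta_i$ has no boundary term. Summing over the sign sequences gives

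$$\mathbb E\big[S_{t,i}\langle v_t-v_t^\theta,\varphi_{t,i}\rangle\big]=\mathbb E\|\varphi_{t,i}\|^2.$$

Sum over $i$ and apply Cauchy–Schwarz. ∎

To bound the right-hand side, suppose the first nonzero coefficient of $zp(z)f_i(z)$ is $q$, at lag $j$. Each sign has conditional variance at least $3/4$. Conditioning on $(\theta,a_{<t-j})$ gives

$$\mathbb E\|\varphi_{t,i}\|^2\ge\tfrac34\|q\|^2\qquad(t>j).\tag{8}$$

### 4.3 Proof of Theorem 3

We use two further lemmas, proved in Appendix B. The first realizes the forecasts $v^\theta$ by state feedback, to first order in $\theta$.

**Lemma 4.3.** *For every single-input system, and for almost every system, there are a hidden vector $b$, a matrix $\Delta$, and a nonzero scalar power series $f$ with summable coefficients such that*

$$\Delta(I-zF)^{-1}b=p(z)f(z).$$

**Lemma 4.4.** *Let $\alpha>1/2$, $N=\lfloor T^{1/(2\alpha+1)}\rfloor$, $f_i=z^i$, and $\delta=c_0T^{-1/2}$ for a constant $c_0>0$. For large $T$ and $T/2\le t\le T$,*

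$$\mathbb E\Big\|\sum_iS_{t,i}\varphi_{t,i}\Big\|^2=O(NT).$$

**Parts 1 and 2.** Take $N=1$, a fixed nonzero $f_1$, and $\delta=T^{-1/4}$. For large $T$, we have $\|\psi\|_1\le1/3$, and both $\partial_\theta\mu_t$ and $\varphi_{t,1}$ are bounded. Lemma 4.2 and (8) show that, for some constant $t_0$, every learner satisfies

$$D(\pi^{\rm alg})\ge\sum_{t=t_0}^T\frac{\Omega(1)}{t+\sqrt T}=\Omega(\log T).$$

By Lemma 4.1, it remains to find a comparator, depending on $\theta$, with $D=O(1)$.

For $\mathcal M_0$, take $f_1=1$. The forecasts $v^\theta$ are those of the disturbance-action policy with $\sum_iM^{[i]}z^i=\theta zp(z)b^\top$. This policy has length at most $n\le d_x$ and coefficients $O(\delta)$. So it belongs to $\mathcal M_0$ for large $T$, and it has $D=0$.

For $\mathcal K_0$, take $b$, $\Delta$ and $f_1=f$ from Lemma 4.3. Let $K_\theta=K_\infty+\theta\Sigma^{-1/2}\Delta$, which belongs to $\mathcal K_0$ for large $T$. Its states $x_t^\theta$ are uniformly bounded and satisfy

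$$x_{t+1}^\theta=Fx_t^\theta+w_t-\theta B\Sigma^{-1/2}\Delta x_t^\theta.$$

Hence $x_t^\theta=(z(I-zF)^{-1}b\,a)_t+O(\delta)$. The forecasts of $\pi^{K_\theta}$ are $\theta\Delta x_t^\theta=v_t^\theta+O(\delta^2)$. This gives $D(\pi^{K_\theta})=O(T\delta^4)=O(1)$.

**Part 3.** Use the parameters of Lemma 4.4. Then $\|\psi\|_1\le N\delta\|\chi\|_1\to0$ and $|\partial_{\theta_i}\mu_t|\le\|\chi\|_1$. The forecasts $v^\theta$ come from a policy $\pi^M$ of length at most $N+n$, whose coefficients have Frobenius norm at most $\|p\|_1\delta$. For small enough $c_0$ and large $T$,

$$\|M\|_\alpha^2\le(N+n)^{2\alpha+1}\|p\|_1^2\delta^2\le1.$$

So $\mathcal S_\alpha$ contains a comparator with $D=0$. For $T/2\le t\le T$, Lemmas 4.2 and 4.4 together with (8) give $\mathbb E\|v_t-v_t^\theta\|^2=\Omega(N/T)$. Thus $D(\pi^{\rm alg})=\Omega(N)$, and Lemma 4.1 completes the proof. ∎

## 5 Conclusion

In adversarial linear-quadratic control, a preview as long as the controllability index compensates for not knowing the best linear controller, and a shorter preview does not. The reason is that at this length, preview starts to strictly contract the excess cost of every causal policy.

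Several questions remain. Our lower bound for static state feedback excludes a null set of multi-input systems, and we have not determined the threshold on that set. We have assumed an exact preview, and it is open how much prediction error is compatible with bounded regret. It is also open whether a similar contraction holds for strongly convex costs that are not quadratic.

## A Extensions

### A.1 The regret above the threshold

When $\nu\ge2$, the dependence on $k$ in Theorem 1 is optimal.

**Theorem 4.** *If $\nu\ge2$, there is a constant $c>0$ such that $\liminf_{T\to\infty}\mathfrak R_T(k,\mathcal M_0)\ge c\rho_k$ for every $k$.*

**Proof.** We announce an impulse to the benchmark through disturbances that leave the targets unchanged. The learner cannot tell whether the impulse will actually arrive.

Choose $g\ne0$ with $Cg=0$. The vectors $g$ and $Gg$ are linearly independent, since otherwise $CG^jg=0$ for all $j$, contradicting (2). Choose $h$ with $h^\top g=0$ and $h^\top Gg=-1$. Then $h^\top(zI-G)g=1$.

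Let $\bar s$ be a unit vector with $\|G^k\bar s\|^2=\rho_k$, and put $q(z)=C\operatorname{adj}(zI-G)\bar s$. Let $\iota$ be the unit impulse at time $T-1$. Let $f=\chi(z)^{-1}\iota$, with the inverse expanded in powers of $z^{-1}$. Since $G$ is stable, $f$ decays geometrically backward in time, and it vanishes after time $T-1$.

For small $\varepsilon,\sigma>0$, define

$$\omega^0=\sigma(zI-G)g\,\big(f-\varepsilon(h^\top\bar s)\iota\big),\qquad\omega^1=\omega^0+\sigma\varepsilon\bar s\,\iota.$$

Both sequences vanish after time $T$, and $h^\top\omega^1=\sigma f$. For $1\le t\le T$, let $w_t^i=L^+\omega_t^i$, where $L^+$ is a right inverse of $L$. Let $M$ be given by $\sum_iM^{[i]}z^i=\varepsilon zq(z)h^\top L$. We can choose $\varepsilon$ and $\sigma$, independently of $\bar s$ and $T$, so that $M\in\mathcal M_0$ and $\|w_t^i\|\le1$.

For $t\ge1$, the targets are $y^i=zC(zI-G)^{-1}\omega^i$. Thus $y^0=0$, and the zero forecast has no excess cost on $w^0$. Also $y^1=\sigma\varepsilon zq(z)f$, which equals the forecast of $\pi^M$ on $w^1$ for $t>n$. The errors in the first $n$ rounds involve only $f_\tau$ with $\tau\le0$. So $\mathcal E(\pi^M)\to0$ on $w^1$ as $T\to\infty$.

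A learner with preview $k$ makes the same forecasts on both sequences for $t\le T-1-k$. In these rounds, $y_t^1-y_t^0=\sigma\varepsilon CG^{T-1-t}\bar s$. Its average excess cost over the two sequences is therefore at least

$$\frac{\sigma^2\varepsilon^2}{4}\sum_{j=k}^{T-2}\|CG^j\bar s\|^2\ \longrightarrow\ \frac{\sigma^2\varepsilon^2}{4}\rho_k.\qquad∎$$

### A.2 Zero regret for scalar systems

Theorem 4 fails without the assumption $\nu\ge2$. On a scalar system, one policy with finite preview does at least as well as the whole benchmark class on every sequence.

**Theorem 5.** *Let $d_x=d_u=1$ and $g=\Sigma^{-1/2}BP$. Suppose that*

$$|F|^k\Big(1+\frac{4R}{|g|(1-\gamma)}\Big)\le1.$$

*Then some policy $\pi'$ with preview $k$ satisfies $J_T(\pi')\le\inf_{M\in\mathcal M_0}J_T(\pi^M)$ for all $w\in\mathbb R^T$.*

Taking $m=\infty$ and suitable $R$ and $\gamma$ covers $\mathcal K_0$ as well. The proof uses commutativity of filters, as in adaptive signal recovery (Harchaoui et al., 2015).

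**Proof.** Here $y_t=gw_t+Fy_{t+1}$ and $\rho_k=F^{2k}$. Write $M(z)=\sum_iM^{[i]}z^i$, $v^M=M(z)w$, and $e^M=v^M-y$. Define the residual

$$r_t^M=v_t^M-Fv_{t+1}^M-gw_t.$$

It is determined by $w_{1:t}$ and vanishes for $t\le0$. For $1\le t<T$ it equals $e_t^M-Fe_{t+1}^M$. Since scalar filters commute, any two policies satisfy

$$M'(z)r^M-M(z)r^{M'}=g\,(v^M-v^{M'}).\tag{9}$$

Let $Z_t(M)=\sum_{i\ge1}\gamma^{i-1}|r_{t-i}^M|$. Consider the causal policy $\pi$ that forecasts $v_t=v_t^{M_t}$, where $M_t$ minimizes $Z_t$ over $\mathcal M_0$. A minimizer exists because $Z_t$ depends continuously on finitely many coefficients, each in a compact interval. By (9), every $M\in\mathcal M_0$ satisfies

$$|g|\,|v_t-v_t^M|\le R\big(Z_t(M)+Z_t(M_t)\big)\le2RZ_t(M).$$

Young's inequality gives $\big(\sum_{t\le T}Z_t(M)^2\big)^{1/2}\le\frac{2}{1-\gamma}\mathcal E(\pi^M)^{1/2}$. Hence

$$\mathcal E(\pi)^{1/2}\le\Big(1+\frac{4R}{|g|(1-\gamma)}\Big)\mathcal E(\pi^M)^{1/2}.$$

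Applying Theorem 2 to $\pi$ proves the claim. ∎

### A.3 Removing the terminal cost

Policies in our three benchmark classes have uniformly bounded states, so their terminal costs are $O(1)$. Dropping the terminal cost therefore raises the minimax regret by at most $O(1)$.

For the other direction, we use three facts from Foster and Simchowitz (2020, Lemma 3.1 and Appendix C) about the problem without terminal cost. Write $u_t=-K_tx_t-q_t$, where $K_t$ are the finite-horizon Riccati gains.

- The excess cost is $\sum_t\|q_t-q_t^\star\|_{\Sigma_t}^2$, for known matrices $\Sigma_t\succ0$.
- The vectors $q_t^\star$ depend only on $w$, and they lie in a ball whose radius is independent of $T$.
- Uniformly bounded $q_t$ produce uniformly bounded states.

Project a learner's $q_t$ onto that ball in the $\Sigma_t$ norm. This increases neither its cost nor its preview, and it makes its terminal state bounded. So restoring the terminal cost also raises the minimax regret by at most $O(1)$.

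## B Proofs from Section 4

### B.1 Proof of Lemma 4.3

**Single-input systems.** If $d_u=1$, then $\nu=n$ and $k=n-1$. For any hidden $b$, equation (6) shows that $p$ has degree zero, so it is a nonzero constant. Take $\Delta=pb^\top$ and $f(z)=b^\top(I-zF)^{-1}b$, which has $f(0)=1$.

**Systems with a cyclic hidden vector.** Suppose some hidden $b$ is cyclic for $F$, meaning that $b,Fb,\dots,F^{d_x-1}b$ form a basis. The $d_x$ coefficients of the polynomial

$$\operatorname{adj}(I-zF)b=\det(I-zF)\sum_{j\ge0}z^jF^jb$$

are obtained from this basis by a unit triangular transformation, so they also form a basis. Since $\deg p<d_x$, there is a matrix $\Delta$ with $\Delta\operatorname{adj}(I-zF)b=p(z)$. Take $f(z)=1/\det(I-zF)$. Its coefficients are summable because $F$ is stable.

**Almost every system has a cyclic hidden vector.** The Riccati equation implies

$$A=(I+BR_u^{-1}B^\top P)F,\qquad R_x=P-A^\top PF.$$

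Thus $(A,B,R_x,R_u)$ is a smooth function of $(F,B,P,R_u)$. The two parameter spaces have the same dimension, so this map sends null sets to null sets. It therefore suffices to work in the second parametrization.

Almost every $F$ has distinct eigenvalues, and hence has a cyclic vector. Fix such an $F$ and any $B\ne0$. Choose $g\ne0$ in the controllable subspace and orthogonal to the range of $[B,\dots,F^{\nu-2}B]$; the latter condition is vacuous if $\nu=1$. Since $CG^jL=\Sigma^{-1/2}B^\top(F^\top)^jP$, the normalization of $P^{-1}g$ is hidden for every $P\succ0$.

As $P$ varies, $P^{-1}g$ fills an open half-space. Consequently

$$P\mapsto\det\big[P^{-1}g,\ FP^{-1}g,\ \dots,\ F^{d_x-1}P^{-1}g\big]$$

is a nonzero rational function, and it vanishes only on a null set. The set of tuples with no cyclic hidden vector is semialgebraic, hence measurable. By Fubini's theorem it is null. ∎

### B.2 Proof of Lemma 4.4

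Here $\psi_0=0$, $\deg\psi\le N+n$, and $\|\psi\|_1\le\varepsilon_T:=N\delta\|\chi\|_1$. Since $\alpha>1/2$, $\varepsilon_T$ decays polynomially in $T$. Fix an integer $r$, independent of $T$, such that $\sqrt N\,\varepsilon_T^r\le1$ for large $T$. Let $h=r(N+n)$.

Split the score vector in (7) as $S'+S''$, where $S''$ contains the summands with $\tau\ge t-h$. Orthogonality of martingale differences gives

$$\mathbb E\|S'\|^2=O(NT),\qquad\mathbb E\|S''\|^2=O(N^2).$$

**The recent part.** Since $\|\varphi_{t,i}\|\le\|p\|_1$ and $N^2\le T$,

$$\mathbb E\Big\|\sum_iS_i''\varphi_{t,i}\Big\|^2\le N\|p\|_1^2\,\mathbb E\|S''\|^2=O(N^3)=O(NT).$$

**The earlier part.** Let $Q(z)=zp(z)\sum_iS_i'z^i$. Iterating $a=\xi+\psi(z)a$ gives

$$\sum_iS_i'\varphi_{t,i}=(Q(z)a)_t=\Big(Q(z)\sum_{j<r}\psi(z)^j\,\xi\Big)_t+\big(Q(z)\psi(z)^ra\big)_t.$$

The filter applied to $\xi$ has degree at most $h$, and its coefficients are functions of $(\theta,a_{<t-h})$. By Young's inequality, their $\ell_2$ norm is at most $\frac32\|p\|_1\|S'\|$. Conditionally on $(\theta,a_{<t-h})$, the variables $\xi_{t-h},\dots,\xi_t$ are orthogonal and have second moment at most one. So the first term has second moment $O(\mathbb E\|S'\|^2)$.

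The second term has norm at most $\|p\|_1\sqrt N\,\|S'\|\,\varepsilon_T^r\le\|p\|_1\|S'\|$. Both terms therefore have second moment $O(NT)$. Combining this with the bound on the recent part proves the lemma. ∎
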